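\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\beps}{\boldsymbol{\epsilon}}

\title{A Short Proof of Sharp Identification in Nonseparable\\ Panel Multinomial Choice Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper gives a short, self-contained proof of the theorem of Gao and Li that their identified set is sharp in two-period multinomial choice models with nonseparable fixed effects. At each covariate value, their restrictions reduce to one inequality, which says that $J$ intervals fit side by side in $[0,1)$. From these intervals we write down a utility function and time-homogeneous errors that reproduce the data. The argument uses no linear programming, duality or matching theorem. An example shows that the theorem does not extend to three periods.
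\end{abstract}

\section{Introduction}

This paper gives an elementary proof of the main identification result of \citet{GL}. In their model, agent $i$ chooses among $J$ products in period $t$ according to
\[
y_{ijt}=\ind\Big\{u\big(X_{ijt}'\beta_0,A_{ij},\epsilon_{ijt}\big)>\max_{k\neq j}u\big(X_{ikt}'\beta_0,A_{ik},\epsilon_{ikt}\big)\Big\}.
\]
The function $u$ is unknown and weakly increasing in its first argument, the index. The fixed effects $A_{ij}$ and errors $\epsilon_{ijt}$ may have any dimension, and the errors have the same conditional distribution in each period. Gao and Li derive inequalities that define a set $B_0$ containing $\beta_0$. Their sharpness theorem states that, with two periods, every element of $B_0$ can generate the observed distribution.

Their proof relabels the products, divides the error space into cells, and arrives at a linear system in $(J(J+1)/2)^2$ unknowns. The existence of a nonnegative solution, which is the hard step, is taken from the proof of the sharpness theorem of \citet{PP}.

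Our strategy is to exhibit the model directly. For each product, record its choice probability in the period when its index is lowest. One of the inequalities defining $B_0$ says that these $J$ numbers sum to at most one. We can therefore reserve disjoint intervals of those lengths in $[0,1)$, one for each product. A uniform shock gives one unit of utility to the product in whose interval it lands, and a product whose index is above its minimum attracts its customers with a bonus of two units. Monotonicity, time homogeneity and the joint distribution of choices can all be read off this construction.

The proof requires no support conditions and no separate treatment of products whose index does not change. It also shows that $B_0$ remains sharp when utility is linear in the index with a positive random slope. We consider identification only, and do not revisit the estimation results of Gao and Li.

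\medskip

The paper belongs to the literature on panel discrete choice under time homogeneity, which begins with \citet{Manski} and includes \citet{SSS} and \citet{KOT} for multinomial outcomes. The identifying restrictions and the two-period theorem are due to \citet{GL}. The closest earlier result is that of \citet{PP}, for utility that is additive in the index. \citet{Mbakop} builds on their discretization and uses Farkas' lemma to turn the search for sharp inequalities in additive models, with any number of periods, into a computational problem. \citet{GW} prove sharpness for binary choice under partial stationarity, and rely on Pakes and Porter for the static multinomial case.

Two of our ingredients are borrowed. Representing discrete distributions by partitions of one interval is the usual way to couple them. Passing from per-period probabilities to joint probabilities by randomizing within cells is the distributional transform of copula theory \citep{Ru}, and \citet{GW} already use an explicit marginal-to-joint construction to prove sharpness. Our contribution is the reduction to one inequality, together with the partitions and utility function built from it. The existence of a suitable coupling could instead be deduced from the theorems of \citet{Hall} or \citet{Strassen}, but the explicit partitions make these theorems unnecessary. No cited result is used in our proofs.

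\medskip

Section \ref{sec:model} sets out the model, the identifying restrictions and the sharpness theorem. Section \ref{sec:scope} examines the scope of the theorem, and Section \ref{sec:conclusion} concludes. The proof of sharpness is in Appendix \ref{app:sharp}.

\section{Panel Multinomial Choice Model}\label{sec:model}

\subsection{Model and Assumptions}

We drop the agent subscript and let $Y_t\in\cJ:=\{1,\ldots,J\}$ be the product chosen in period $t\in\{1,\ldots,T\}$:
\begin{equation}\label{eq:model}
Y_t=j\quad\Longleftrightarrow\quad u\big(X_{jt}'\beta_0,A_j,\epsilon_{jt}\big)>\max_{k\neq j}u\big(X_{kt}'\beta_0,A_k,\epsilon_{kt}\big).
\end{equation}
Here $X_{jt}\in\R^D$ is observed, $\beta_0\in\R^D$ is the parameter of interest, $A_j$ and $\epsilon_{jt}$ are unobserved elements of arbitrary measurable spaces, and $u$ is an unknown measurable function. As in \citet{GL}, choice probabilities sum to one, so the best product is almost surely unique. Bold letters collect variables over products: $\bX_t=(X_{jt})_j$, $\bA=(A_j)_j$ and $\beps_t=(\epsilon_{jt})_j$. We also write $\bX_{ts}=(\bX_t,\bX_s)$, $\bX=(\bX_t)_t$, $\beps=(\beps_t)_t$ and $\mathbf{Y}=(Y_t)_t$. The assumptions are those of Gao and Li.

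\begin{assumption}[Random Sampling]\label{as:iid}
Agents are independent draws of $(\mathbf{Y},\bX,\bA,\beps)$.
\end{assumption}

\begin{assumption}[Monotonicity]\label{as:mono}
For all $(a,e)$, the map $\delta\mapsto u(\delta,a,e)$ is weakly increasing.
\end{assumption}

\begin{assumption}[Pairwise Time Homogeneity]\label{as:hom}
For all $t\neq s$, the errors $\beps_t$ and $\beps_s$ have the same distribution given $(\bX_{ts},\bA)$.
\end{assumption}

\noindent Assumption \ref{as:iid} serves only to identify the distribution of $(\mathbf{Y},\bX)$. The dependence between $\bA$ and $\bX$ is unrestricted, and so is the dependence of the errors across products and periods.

\begin{defn}[Sharpness]
A vector $\beta\in\R^D$ \emph{rationalizes the data} if some utility function and some distribution of $(\bX,\bA,\beps)$ satisfy Assumptions \ref{as:mono} and \ref{as:hom} and generate the observed distribution of $(\mathbf{Y},\bX)$ through \eqref{eq:model}, with $\beta$ in place of $\beta_0$. A set is \emph{sharp} if it consists exactly of such vectors.
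\end{defn}

\subsection{Identifying Restrictions}

Fix $\beta$, periods $t\neq s$ and a value $\bx_{ts}$ of $\bX_{ts}$. Write $\delta_{jt}=x_{jt}'\beta$ and $p_t(S)=\Prob(Y_t\in S\mid\bX_{ts}=\bx_{ts})$ for $S\subseteq\cJ$, and define $\delta_{js}$ and $p_s(S)$ in the same way. The restriction of Gao and Li, stated here in contrapositive form, is
\begin{equation}\label{eq:restriction}
\big[\ \delta_{jt}\leq\delta_{js}\ \ \forall j\in S\quad\text{and}\quad\delta_{kt}\geq\delta_{ks}\ \ \forall k\notin S\ \big]\quad\Longrightarrow\quad p_t(S)\leq p_s(S).
\end{equation}
Let $B_0$ be the set of $\beta$ for which \eqref{eq:restriction} holds for all $t\neq s$, all $S\subseteq\cJ$ and almost all $\bx_{ts}$. We include the proof of their validity result for completeness.

\begin{thm}[Identified Set]\label{thm:valid}
Every $\beta$ that rationalizes the data lies in $B_0$. In particular, $\beta_0\in B_0$ under model \eqref{eq:model} and Assumptions \ref{as:iid}--\ref{as:hom}.
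\end{thm}

\begin{proof}
Work in a model that rationalizes the data with $\beta$, and condition on $\bx_{ts}$. By Assumption \ref{as:hom}, $(\bA,\beps_t)$ and $(\bA,\beps_s)$ have a common distribution $\mu$. Let $E_t(j)$ be the set of $(\mathbf{a},\mathbf{e})$ at which $j$ is strictly best under the period-$t$ indices, so that $\mu(E_t(j))=p_t(j)$, and likewise for $s$. Suppose the premise of \eqref{eq:restriction} holds. For $j\in S$ and $k\notin S$, every point of $E_t(j)$ satisfies
\[
u(\delta_{js},a_j,e_j)\geq u(\delta_{jt},a_j,e_j)>u(\delta_{kt},a_k,e_k)\geq u(\delta_{ks},a_k,e_k),
\]
and so lies outside $E_s(k)$. Hence $p_t(S)+p_s(\cJ\setminus S)\leq1$, that is, $p_t(S)\leq p_s(S)$.
\end{proof}

\subsection{Two-Period Sharpness}

Now let $T=2$. Given $\bx$ and $\beta$, call product $j$ \emph{low} in period $t$ if $\delta_{jt}=\min\{\delta_{j1},\delta_{j2}\}$. Each product is low in at least one period, and is low in both when its index does not change. Define
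\begin{equation}\label{eq:r}
r_j=r_j(\bx;\beta):=\max\{p_t(j):\ j\text{ is low in period }t\}.
\end{equation}

To interpret $r_j$, imagine a third market in which every product has its lowest index. Start from a period in which $j$ is low and move to this market. Product $j$ is unchanged and its rivals weakly worsen, so its share is at least $r_j$. The numbers $r_j$ must therefore sum to at most one. This turns out to be the only restriction that the model imposes.

\begin{thm}[Two-Period Sharpness]\label{thm:sharp}
Let $T=2$, and let model \eqref{eq:model} and Assumptions \ref{as:iid}--\ref{as:hom} hold. For every $\beta\in\R^D$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\beta\in B_0$;
\item[(b)] $\sum_{j}r_j(\bX;\beta)\leq1$ almost surely;
\item[(c)] $\beta$ rationalizes the data.
\end{enumerate}
In particular, $B_0$ is sharp.
\end{thm}

\noindent The equivalence of (a) and (c) is Theorem 2 of \citet{GL}. The proof in Appendix \ref{app:sharp} reserves an interval $K_j\subseteq[0,1)$ of length $r_j$ for product $j$. It then partitions $[0,1)$ in each period into cells $I_{jt}$ of length $p_t(j)$, placing the cell of every low product inside its reserved interval.

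\begin{example}
Suppose the index of product 1 rises, that of product 2 is unchanged, and that of product 3 falls. Let $p_1=(0.2,0.3,0.5)$ and $p_2=(0.5,0.2,0.3)$. Then $r=(0.2,0.3,0.3)$, and the construction gives the following sets.
\begin{center}
\begin{tabular}{cccc}
\toprule
$j$ & $K_j$ & $I_{j1}$ & $I_{j2}$\\
\midrule
1 & $[0,0.2)$ & $[0,0.2)$ & $[0,0.2)\cup[0.4,0.5)\cup[0.8,1)$\\
2 & $[0.2,0.5)$ & $[0.2,0.5)$ & $[0.2,0.4)$\\
3 & $[0.5,0.8)$ & $[0.5,1)$ & $[0.5,0.8)$\\
\bottomrule
\end{tabular}
\end{center}
Product $j$ receives one unit of utility on $K_j$. Product 3 receives a bonus of two units on $I_{31}$ in period 1, and product 1 receives the same bonus on $I_{12}$ in period 2. In both periods, each product is then strictly best exactly on its own cell.
\end{example}

\section{Scope of the Sharpness Result}\label{sec:scope}

\subsection{Restrictions on Utility}

Our construction uses a step function for $u$, but this is inessential. The chosen product wins by a margin of at least one, so we may replace the utility in \eqref{eq:u} below by
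\[
b+\big(2h+\tfrac12\big)\frac{\delta-a_j}{\Delta_j},
\]
where $\Delta_j=|\delta_{j1}-\delta_{j2}|$ if this is positive and $\Delta_j=1$ otherwise. At the observed indices the replacement raises each utility by $0$ or $1/2$, and no choice changes. Hence every $\beta\in B_0$ is rationalized by utilities of the form $\sigma_{jt}X_{jt}'\beta+\eta_{jt}$, with $\sigma_{jt}>0$ and with $(\sigma_{jt},\eta_{jt})_j$ time homogeneous given $\bX$.

It does matter that $u$ is unknown. Take $J=2$, logit data with $\beta_0=(1,0)'$, and nonrandom covariates with $x_{12}-x_{11}=(0,2)'$ and $x_{22}-x_{21}=(1,1)'$, so that $p_2(1)<p_1(1)$. Under $\beta=(0,1)'$ both indices rise, so \eqref{eq:restriction} is vacuous and $\beta\in B_0$. Yet the first index rises more, and the additive utility $\delta+a+e$ would require $p_2(1)\geq p_1(1)$. This is why our proof specifies $u$ as part of the construction.

\subsection{Three Periods}

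\citet{GL} leave open whether $B_0$ is sharp for $T\geq3$. The market in which all products have their lowest indices also answers this question, because different products can be lowest in three different periods.

\begin{prop}[Failure of Sharpness for $T=3$]\label{prop:three}
There is a model satisfying Assumptions \ref{as:iid}--\ref{as:hom}, with $J=T=3$ and $D=2$, for which some $\beta\in B_0$ does not rationalize the data.
\end{prop}

\noindent The example is in Appendix \ref{app:three}.

\section{Conclusion}\label{sec:conclusion}

With two periods, the nonseparable panel multinomial choice model imposes one restriction at each covariate value: the shares that products attain at their lowest indices sum to at most one. When it holds, a rationalizing model can be written down from two partitions of the unit interval. With more periods, pairwise comparisons can miss restrictions of the same kind. We leave the description of the sharp set in that case open.

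\appendix

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\begin{proof}
Theorem \ref{thm:valid} gives (c)$\Rightarrow$(a).

\medskip\noindent
(a)$\Rightarrow$(b). Fix $\bx$ at which all the restrictions \eqref{eq:restriction} hold. Let $S$ be the set of products $j$ that are low in period 1 and have $r_j=p_1(j)$. By \eqref{eq:r}, every $k\notin S$ is low in period 2 and has $r_k=p_2(k)$. So the premise of \eqref{eq:restriction} holds with $(t,s)=(1,2)$, and
\[
\sum_j r_j=p_1(S)+1-p_2(S)\leq1.
\]

\medskip\noindent
(b)$\Rightarrow$(c). Give $\bX$ its observed distribution, and condition on a value $\bx$ with $\sum_jr_j\leq1$.

\smallskip
\emph{Step 1: Partitions.} Put $c_j=\sum_{k<j}r_k$. The intervals $K_j=[c_j,c_j+r_j)$ are disjoint and contained in $[0,1)$. Fix a period $t$. To each product $j$ that is low in period $t$, assign
\[
I_{jt}=[c_j,c_j+p_t(j))\subseteq K_j.
\]
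The unassigned part of $[0,1)$ has length equal to the total probability of the other products. Share it among them from left to right, in the order of their labels, giving each such $j$ a set $I_{jt}$ of length $p_t(j)$. Then $I_{1t},\ldots,I_{Jt}$ partition $[0,1)$.

\smallskip
\emph{Step 2: Utilities.} Let $a_j=\min\{\delta_{j1},\delta_{j2}\}$. There is at most one period $t$ in which $j$ is not low. Put $H_j=I_{jt}$ for that period, and $H_j=\emptyset$ if there is none. For $w\in[0,1)$ and $(b,h)\in\{0,1\}^2$, define
\begin{equation}\label{eq:u}
e_j(w)=\big(\ind\{w\in K_j\},\ind\{w\in H_j\}\big),\qquad u\big(\delta,a,(b,h)\big)=b+2h\,\ind\{\delta>a\}.
\end{equation}
The function $u$ does not depend on $\bx$ and satisfies Assumption \ref{as:mono}. The period-$t$ utility of product $k$ is
\[
u\big(\delta_{kt},a_k,e_k(w)\big)=\ind\{w\in K_k\}+2\cdot\ind\{w\in I_{kt}\text{ and }k\text{ is not low in period }t\}.
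\]
Let $w\in I_{jt}$. Then the second term vanishes for every $k\neq j$. If $j$ is not low in period $t$, its utility is at least 2 and all others are at most 1. If $j$ is low, then $w\in K_j$, so its utility is 1 and all others are 0. In both cases $j$ is strictly best.

\smallskip
\emph{Step 3: Errors.} Draw a pair $(j_1,j_2)$ from the observed distribution of $(Y_1,Y_2)$ given $\bx$. Then draw $(U_1,U_2)$ uniformly from $I_{j_11}\times I_{j_22}$, which almost surely has positive area. Set
\[
A_j=a_j,\qquad\epsilon_{jt}=e_j(U_t).
\]
The variable $U_t$ falls in each cell $I_{jt}$ with probability $p_t(j)$, which is the length of that cell, and it is uniform within the cell. So $U_1$ and $U_2$ are both uniform on $[0,1)$ given $\bx$. Since $\bA$ is a function of $\bX$ and the maps $e_j$ do not depend on $t$, Assumption \ref{as:hom} holds. By Step 2, the model's choices are $(j_1,j_2)$, which have the observed joint distribution given $\bx$.

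\smallskip
Finally, the construction is measurable in $\bx$. Take Borel versions of the choice probabilities, so that $a_j$, $r_j$ and $c_j$ are Borel. In Step 1, an unassigned point $w$ is allocated by comparing the length of the unassigned part of $[0,w)$ with partial sums of the remaining $p_t(j)$, and this length is Borel in $(\bx,w)$. Thus the indicators of $K_j$, $I_{jt}$ and $H_j$ are jointly Borel, and so is the conditional density of $(U_1,U_2)$. On the null set where (b) fails, the latent variables may be defined arbitrarily.
\end{proof}

\section{Proof of Proposition \ref{prop:three}}\label{app:three}

\begin{proof}
Read product and period labels modulo 3. Let $m(j,t)\in\{0,1,2\}$ be the residue of $t-j$, and let $(\pi_0,\pi_1,\pi_2)=(2/5,1/5,2/5)$. Take the nonrandom covariates
\[
X_{jt}=\big(\log\pi_{m(j,t)},\ m(j,t)\big)'.
\]
Generate the data from the logit model with $\beta_0=(1,0)'$, no fixed effects and i.i.d.\ errors, so that $p_t(j)=\pi_{m(j,t)}$. Consider $\beta=(0,1)'$, for which $\delta_{jt}=m(j,t)$.

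Every pair of periods has the form $\{t,t+1\}$. From $t$ to $t+1$, the index of product $t+1$ falls strictly and the other two indices rise strictly. So the premise of \eqref{eq:restriction} can hold only for $S=\{t+1\}$ or its complement. Product $t+1$ has probability $2/5$ in both periods, and therefore $\beta\in B_0$.

Suppose that $\beta$ rationalizes the data. Since $\bX$ is nonrandom, Assumption \ref{as:hom} gives $(\bA,\beps_t)$ the same distribution $\mu$ in all three periods. Define $E_t(j)$ as in the proof of Theorem \ref{thm:valid}. Since $\delta_{jj}=0$ and all indices are nonnegative, every point of $E_j(j)$ satisfies
\[
u(0,a_j,e_j)>u(\delta_{kj},a_k,e_k)\geq u(0,a_k,e_k)\qquad\text{for all }k\neq j.
\]
The sets $E_1(1)$, $E_2(2)$ and $E_3(3)$ are therefore disjoint. Each has $\mu$-measure $\pi_0=2/5$, which is impossible.
\end{proof}

\end{document}
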